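\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KI}{K_{\mathrm{I}}}
\newcommand{\KII}{K_{\mathrm{II}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Exact Coefficient Control of Crack Paths]{Exact Control of Planar Crack Paths by Arbitrarily Small Changes of the Stiffness}
\author{Claude}
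\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control in the coefficients of a sharp crack model in plane isotropic elasticity. A single crack with traction-free faces grows from a notch under a fixed load. Its speed obeys a viscous Griffith law, and its direction obeys the principle of local symmetry. We prove that a smooth continuation of the notch is exactly the final crack for smooth Young's moduli arbitrarily close to a given one, uniformly and in $W^{1,1}$, if and only if the energy release rate of the given material along this curve is nowhere below the toughness. The controlled evolution is unique among cracks with H\"older continuous tangent. Thus Griffith's energy criterion is the only restriction on smooth cracks that survives vanishing controls. If such a target violates local symmetry in the given material, then the tracking problem with $L^2$ or total variation regularization has infimum zero and no solution, and controls of size $\delta$ that produce the target have gradients of size at least $e^{c/\delta}$.
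\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the material design problem
\begin{equation}\label{eq:P}\tag{P}
  \begin{aligned}
    \min\;&\tfrac12 d_H(\Sigma_\infty,\Sigma_L)^2+\tfrac{\alpha}{2}\|a-a_0\|_{L^2}^2
      +\alpha'\|\nabla(a-a_0)\|_{L^1}\\
    &\text{s.t.}\;\left\{
    \begin{aligned}
      &\eta\dot s=(G^a(s)-G_c)_+,\qquad \KII^a(s)=0,\\
      &a_{\min}\le a\le a_{\max},
    \end{aligned}\right.
  \end{aligned}
\end{equation}
in a notched planar body. The control $a$ is a smooth scalar function, independent of time, which multiplies a constant isotropic elasticity tensor. The state is a crack, which has grown by the length $s(t)$ at time $t$ and has the final shape $\Sigma_\infty$. The desired crack is $\Sigma_L$, and $d_H$ is the Hausdorff distance. Precise definitions follow in Section~\ref{sec:problem}. The control acts on the state through two quantities at the tip. The energy release rate $G^a$ sets the speed. The shear stress intensity factor $\KII^a$ has to vanish, which sets the direction. This is the principle of local symmetry~\cite{GS,CR}.

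The question comes from Hehl, Khimin, Neitzel, Simon, Wick and Wollner~\cite{HKNSWW}. They analyze coefficient control of the obstacle problem, see also~\cite{SW}, and then propose to produce a desired crack by optimizing the stiffness of a notched specimen under a constant force, with an $L^2$ cost for the control. Their evidence is numerical and uses the viscous phase-field model of~\cite{NWW}. Problem~\eqref{eq:P} is a sharp crack counterpart of their problem. The crack laws in it are obtained formally from phase-field models in~\cite{HK}. For rigorous work on such laws we refer to~\cite{ALL}, which treats Griffith's criterion with variable Lam\'e coefficients, and to~\cite{Negri}, which treats local symmetry with regularized stress intensity factors.

That heterogeneities deflect cracks is well known in mechanics. The first order effect of a change of the moduli on the stress intensity factors was computed in~\cite{Gao}, and kinking in graded materials is studied in~\cite{GA}. Toughening, guiding and trapping of cracks by layers, inclusions and metamaterials have been demonstrated in computations and experiments~\cite{HHBB,BHFBRB,Meta}. We are not aware of a theorem saying which cracks can be produced exactly by a choice of the stiffness, or how large the control must be.

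Our main result characterizes the smooth cracks that can be produced by arbitrarily small controls. They are the curves along which the \emph{uncontrolled} material satisfies $G^{a_0}\ge G_c$. No condition on $\KII^{a_0}$ remains. The mechanism is the oscillatory singularity of a crack between two materials, found by Williams~\cite{Wil59}. A stiffness contrast $\delta$ between the two sides of the crack rotates the vector $(\KI,\KII)$ by an angle of order $\delta$ on every dyadic length scale. The resulting phase shift is familiar for sandwich layers~\cite{SH}. We let it accumulate over about $1/\delta$ scales, which gives any prescribed rotation up to a small error. The main difficulty is to remove this error at all tip positions with one smooth material, because a layer at a fixed distance from the path acts on $\KII$ as a smoothing operator. We assign a separate layer to each Fourier mode of the correction and solve the resulting equation in a Wiener algebra.

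Section~\ref{sec:problem} contains the model and the results. In Section~\ref{sec:sens}, we study how the stress intensity factors depend on the coefficient. The steering control is constructed in Section~\ref{sec:steer}, and Section~\ref{sec:unique} shows that the crack has to follow it. In Section~\ref{sec:arrest}, we stop the crack at the desired point and complete the proofs. Section~\ref{sec:outlook} collects open questions.

\section{Problem Statement and Main Results}\label{sec:problem}
We first fix the model and then state the controllability results.

\subsection{Notation and Assumptions}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, let $\Gamma_D\neq\emptyset$ and $\Gamma_N$ be disjoint relatively open parts of $\partial\Omega$, and let $f\in L^2(\Gamma_N;\R^2)$. For $\mu>0$ and $\lambda+\mu>0$ we put
\[
  q_0F=\mu(F+F^T)+\lambda(\tr F)I,\qquad \kappa=\frac{\lambda+3\mu}{\lambda+\mu}>1 .
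\]
The elasticity tensor is $aq_0$ with $a\in\cA:=\{a\in C^\infty(\overline\Omega)\,|\,a>0\}$, so only Young's modulus is varied. A reference material $a_0\in\cA$ is given, and controls are measured by
\[
  \|a\|_{\infty,1}:=\|a\|_{L^\infty(\Omega)}+\|\nabla a\|_{L^1(\Omega)} .
\]

The notch is a fixed smooth simple arc, parametrized by arc length over $[-\ell_0,0]$, which meets $\partial\Omega$ exactly in its initial point. Near that point it is assumed to divide $\Omega$ into two Lipschitz domains. An \emph{admissible crack} is a simple arc $\gamma\colon[-\ell_0,L]\to\overline\Omega$, parametrized by arc length, which continues the notch inside $\Omega$ and is of class $C^{1,\sigma}$ for some $\sigma\in(0,1)$. Kinks and branches are thus excluded. We write $\Sigma_\tau=\gamma([-\ell_0,\tau])$. By Korn's inequality there is a unique displacement $u_\tau$ attaining
\[
  E^a(\tau)=\min\Big\{\tfrac12\int_{\Omega\setminus\Sigma_\tau}aq_0\nabla u:\nabla u-\int_{\Gamma_N}f\cdot u\;\Big|\;
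  u\in H^1(\Omega\setminus\Sigma_\tau;\R^2),\ u|_{\Gamma_D}=0\Big\}.
\]
The crack faces are traction free, and no contact condition is imposed.

We identify $y\in\R^2$ with $z=y_1+iy_2=re^{i\theta}$, $|\theta|<\pi$, and write $k\cdot l=\Re(k\bar l)$. The singular crack tip fields are
\begin{equation}\label{eq:U}
  U_k=\frac{1}{4\mu\sqrt{2\pi}}\Big(2\kappa k\,z^{1/2}+(\bar k-2k)\,\bar z^{1/2}-\bar k\,z\bar z^{-1/2}\Big),\qquad k\in\C .
\end{equation}
Take Cartesian coordinates with origin $\gamma(\tau)$ and first axis $\gamma'(\tau)$. The \emph{stress intensity factor} $K^a(\tau)=\KI^a(\tau)-i\KII^a(\tau)$ is defined by
\begin{equation}\label{eq:K}
  a(\gamma(\tau))\,r^{1/2}\nabla u_\tau(r\,\cdot)\to\nabla U_{K^a(\tau)}\quad\text{in }L^2(B_1)\text{ as }r\to0 .
\end{equation}
The limit exists for all admissible cracks, see Section~\ref{sec:fixed}. The energy release rate is
\[
  G^a(\tau)=\frac{\kappa+1}{8\mu\,a(\gamma(\tau))}\,|K^a(\tau)|^2 .
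\]

\begin{definition}
Let $\eta,G_c>0$. An \emph{evolution} for $a\in\cA$ consists of a function $s\in C^1([0,\infty))$ with $s(0)=0$ and a curve whose restriction to $[-\ell_0,s(t)]$ is an admissible crack for every $t$, such that along this curve
\begin{equation}\label{eq:law}
  \eta\dot s(t)=\big(G^a(s(t))-G_c\big)_+,\qquad \KII^a(s(t))=0\ \text{ whenever }s(t)>0 .
\end{equation}
Its \emph{final crack} $\Sigma_\infty$ is the closure of the union of these cracks over $t\ge0$.
\end{definition}

Problem~\eqref{eq:P} is posed over all pairs of a control $a\in\cA$ and an evolution for it, with $\alpha>0$, $\alpha'\ge0$ and constants $0<a_{\min}<a_0<a_{\max}$.

\subsection{Main Results}
From now on, the \emph{target} $\gamma\colon[-\ell_0,L]\to\overline\Omega$ is a fixed admissible crack of class $C^\infty$ with $L>0$. Unless stated otherwise, $K^a$ and $G^a$ are evaluated along $\gamma$. The first theorem concerns the path alone and does not involve the law for the speed.

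\begin{theorem}\label{thm:steer}
Assume that $K^{a_0}$ has no zero in $[0,L]$, and let $\delta>0$. Then there is $a\in\cA$ with $\|a-a_0\|_{\infty,1}\le\delta$ such that
\[
  \KII^a=0\ \text{ on }[0,L],\qquad \big\|\KI^a-|K^{a_0}|\big\|_{C^1([0,L])}\le\delta .
\]
Moreover, $a=a_0$ on $\Sigma_L$ and outside the $\delta$-neighborhood of $\gamma([0,L])$.
\end{theorem}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $G^{a_0}(\tau)\ge G_c$ for all $\tau\in[0,L]$.
\item[(ii)] For every $\delta>0$ there is $a\in\cA$ with $\|a-a_0\|_{\infty,1}\le\delta$ which has exactly one evolution, and the final crack of this evolution is $\Sigma_L$.
\item[(iii)] There are $a_n\in\cA$ with $a_{\min}\le a_n\le a_{\max}$ and $a_n\to a_0$ in $L^2(\Omega)$, each of which has an evolution with final crack $\Sigma_L$.
\end{enumerate}
\end{theorem}

Condition (i) is easy to meet. If $G^{a_0}(0)>G_c$, it holds on an initial piece of every smooth continuation of the notch. If $K^{a_0}$ has no zero in $[0,L]$, it holds for all large multiples of the load.

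\begin{corollary}\label{cor}
Assume (i), and assume that $\KII^{a_0}$ does not vanish identically on $[0,L]$. Then \eqref{eq:P} has infimum zero and no solution. There are $c,\delta_0>0$ such that every $a\in\cA$ with $\KII^a=0$ on $[0,L]$ and $\|a-a_0\|_{L^\infty}\le\delta\le\delta_0$ satisfies $\|\nabla a\|_{L^\infty}\ge e^{c/\delta}$.
\end{corollary}

\section{Sensitivity of the Stress Intensity Factors}\label{sec:sens}
In this section, we follow the stress intensity factor from one dyadic scale to the next. This combines Bueckner's weight functions~\cite{Bue}, used as in~\cite{Gao}, with a reduction to a dynamical system in $\log r$ in the spirit of~\cite{KM}.

\subsection{Weight Functions}
Let $D_r=B_r\setminus((-\infty,0]\times\{0\})$ for $0<r\le\infty$. We call $v\in H^1(D_r;\R^2)$ a \emph{free solution} in $D_r$ if $\int q_0\nabla v:\nabla\phi=0$ for all $\phi\in H^1(D_r;\R^2)$ vanishing near $\partial B_r$. The complex potentials of a free solution are convergent power series in $z^{1/2}$, see~\cite{Mus,Wil57}. Hence there is $k=k(v)\in\C$, depending linearly on $v$, such that for $\rho\le r$
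\begin{equation}\label{eq:williams}
  |k|\le Cr^{-1/2}\|\nabla v\|_{L^2(D_r)},\qquad
  \|\nabla v-\nabla U_k\|_{L^2(D_\rho)}\le C\frac\rho r\|\nabla v\|_{L^2(D_r)} .
\end{equation}
The weight functions $W_l=-\frac{4\mu}{\kappa+1}\partial_1U_l$ solve the same equations away from the tip. With $n=y/|y|$ they satisfy the classical relation
\begin{equation}\label{eq:betti}
  \int_{\partial B_r}(q_0\nabla U_k)n\cdot W_l-(q_0\nabla W_l)n\cdot U_k=k\cdot l .
\end{equation}
Indeed, the two modes decouple by parity, and with $\partial_1U_k$ in place of $W_l$ the left side is $-2$ times Rice's integral $J(U_k)=\frac{\kappa+1}{8\mu}|k|^2$, see~\cite{Rice}.

The function $r^2q_0\nabla U_k:\nabla W_l$ depends only on $\theta$. For $b\in L^\infty(-\pi,\pi)$ we define a real linear map $M_b\colon\C\to\C$ by
\[
  M_bk\cdot l=\int_{-\pi}^{\pi}b(\theta)\,r^2q_0\nabla U_k:\nabla W_l\,d\theta .
\]

\begin{lemma}\label{lem:M}
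Let $c_1=\frac{\kappa-1}{\pi(\kappa+1)}$ and $c_2=\frac{\kappa}{2\pi(\kappa+1)}$. Then $M_bk=ic_1k$ for $b=\sign\theta$, and $M_bk=c_2k$ for $b=1_{\{|\theta|<\pi/2\}}$.
\end{lemma}
\begin{proof}
The stresses $T$ of $U_k$ and of $W_l$ are given by
\[
  \tr T=4\Re(cz^p),\qquad \tfrac12(T_{22}-T_{11})+iT_{12}=z^p\big(\bar c-(1+p)c+pc\,e^{-2i\theta}\big),
\]
with $(p,c)=(-\frac12,\frac{k}{\sqrt{8\pi}})$ and $(p,c)=(-\frac32,\frac{2\mu}{\kappa+1}\frac{l}{\sqrt{8\pi}})$, respectively. The energy product of two stresses is $\frac{\kappa-1}{8\mu}\tr T\tr T'+\frac1{2\mu}\operatorname{dev}T:\operatorname{dev}T'$. Therefore $4\pi(\kappa+1)\,r^2q_0\nabla U_k:\nabla W_l$ equals
\[
  \Re\Big[(\kappa-1)\big(k\bar le^{i\theta}+kle^{-2i\theta}\big)
  +e^{i\theta}\big(\bar k-\tfrac k2-\tfrac k2e^{-2i\theta}\big)\big(l+\tfrac{\bar l}2-\tfrac{3\bar l}2e^{2i\theta}\big)\Big].
\]
The integral of this expression is $0$ over $(-\pi,\pi)$, it is $2(\kappa-1)\,(ik)\cdot l$ over $(0,\pi)$, and it is $2\kappa\,k\cdot l$ over $(-\frac\pi2,\frac\pi2)$.
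\end{proof}

The two cases are the small contrast limits of the singularities in~\cite{Wil59} and~\cite{ZW}.

\subsection{Asymptotics at the Tip}
Fix $R>0$ and put $r_j=2^{-j}R$ and $P_j=D_{r_j}\setminus D_{r_{j+1}}$ for $j\ge0$. For a matrix field $F$ define $|F|_j$ and $\Lambda_j(F)\in\C$ by
\[
  |F|_j=r_j^{-1/2}\|F\|_{L^2(D_{r_j})},\qquad \Lambda_j(F)\cdot l=\int_{P_j}F:\nabla W_l .
\]

\begin{lemma}\label{lem:local}
Let $v\in H^1(D_R;\R^2)$ and $F\in L^2(D_R;\R^{2\times2})$ satisfy $\int q_0\nabla v:\nabla\phi=\int F:\nabla\phi$ for all $\phi\in H^1(D_R;\R^2)$ vanishing near $\partial B_R$. There is $k_0\in\C$, linear in $(v,F)$, with $|k_0|\le C(|\nabla v|_0+|F|_0)$, such that the numbers $k_{j+1}=k_j+\Lambda_j(F)$ satisfy
\begin{equation}\label{eq:local}
  |\nabla v-\nabla U_{k_j}|_j\le C2^{-j/2}|\nabla v|_0+C\sum_{i\le j}2^{-(j-i)/2}|F|_i .
\end{equation}
The constant depends only on $q_0$.
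\end{lemma}
\begin{proof}
Korn's inequality on $D_r$ is scale invariant. Letting $r\to\infty$ shows that $q_0$ is coercive on the fields on $D_\infty$ with gradient in $L^2$, modulo constants. Let $v_i$ and $v^j$ be the solutions in this space for the data $F1_{P_i}$ and $F1_{D_{r_j}}$. Then $v_*=v-v^0$ is a free solution in $D_R$, each $v_i$ is a free solution in $D_{r_{i+1}}$, and
\[
  \nabla v=\nabla v_*+\sum_{i<j}\nabla v_i+\nabla v^j .
\]
Let $\omega$ be a radial cutoff which vanishes on $B_{\rho/2}$ and equals one outside $B_\rho$. Test the equation for $v_i$ with $\omega W_l$ and the equation for $W_l$ with $\omega v_i$, and subtract. There is no contribution from infinity, since $|\nabla W_l|\le Cr^{-3/2}$ and the averages of $|v_i|$ over dyadic annuli grow at most logarithmically. As $\rho\to0$, \eqref{eq:williams} and~\eqref{eq:betti} give $k(v_i)=\Lambda_i(F)$. Put $k_0=k(v_*)$. Then \eqref{eq:local} follows from~\eqref{eq:williams} for $v_*$ and $v_i$, and from the energy estimates for $v_i$ and $v^j$.
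\end{proof}

Let now $D$ be a diffeomorphic image of the cracked body with $D\cap B_{2R}=D_{2R}$, and let $V\subset H^1(D;\R^2)$ be the corresponding space of displacements. We use three Banach spaces.
\begin{itemize}
\item $X$ consists of the scalar or fourth order tensor fields $B\in L^\infty(D)$ with $\|B\|_{L^\infty(D_r)}\to0$ as $r\to0$ and
\[
  \|B\|_X=\|B\|_{L^\infty(D)}+\sum_j[B]_j<\infty,\qquad [B]_j:=r_j^{-1}\|B\|_{L^2(P_j)} .
\]
\item $Y$ consists of the $F\in L^2(D;\R^{2\times2})$ for which there is $K(F)\in\C$ with $|F-\nabla U_{K(F)}|_j\to0$. Its norm is $\|F\|_{L^2(D)}+\sup_j|F|_j$.
\item $Z$ consists of the $F\in Y$ with $K(F)=0$ for which the norm $\|F\|_Y+\sum_jr_j^{-3/2}\|F\|_{L^1(P_j)}$ is finite.
\end{itemize}
The functional $K=\KI-i\KII$ is bounded on $Y$, and multiplication by $L^\infty$ functions is bounded on $X$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:prod}
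  |\Lambda_j(BF)|\le C[B]_j|F|_j,\qquad \|BF\|_Z\le C\|B\|_X\|F\|_Y .
\end{equation}
We call $g\in V^*$ \emph{remote} if it vanishes on all functions supported in $B_R$.

\begin{lemma}\label{lem:global}
There is $\epsilon_0>0$, depending only on $q_0$, with the following property. Let $A=q_0+B$ be coercive on $V$, with $B\in X$ and $|B|\le\epsilon_0$ on $D_{r_J}$. Let $F\in Z$ and let $g$ be remote. Then the solution $v\in V$ of
\[
  \int_DA\nabla v:\nabla\phi=\int_DF:\nabla\phi+g(\phi)\qquad\forall\phi\in V
\]
satisfies $\nabla v\in Y$ and $\|\nabla v\|_Y\le C(\|F\|_Z+\|g\|_{V^*})$. The constant depends on $A$ only through $J$, a bound for $\|B\|_X$ and the coercivity constant. Moreover, $K(\nabla v)=\lim k_j$, where the $k_j$ are given by Lemma~\ref{lem:local} for the datum $F-B\nabla v$.
\end{lemma}
\begin{proof}
Normalize $\|F\|_Z+\|g\|_{V^*}=1$ and put $\tilde F=F-B\nabla v$ and $m_j=\max_{i\le j}|\nabla v|_i$. The energy estimate bounds $k_0$ and $|\tilde F|_i$ for $i\le J$. For $i\ge J$ we have $|\tilde F|_i\le1+\epsilon_0m_i$. Thus \eqref{eq:local} and~\eqref{eq:prod} give
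\[
  m_j\le C+C\sum_{i<j}[B]_im_i+C_*\epsilon_0m_j ,
\]
where $C_*$ depends only on $q_0$. We choose $\epsilon_0=1/(2C_*)$, and the discrete Gronwall lemma bounds $m_j$. Consequently $|\tilde F|_j\to0$ and $\sum_j|\Lambda_j(\tilde F)|<\infty$. So $k_j$ converges, and the right side of~\eqref{eq:local} tends to zero.
\end{proof}

If $F=0$ and $|B|\le C|y|$, then $|\tilde F|_j\le C2^{-j}$, and hence
\begin{equation}\label{eq:rate}
  |k_j-K(\nabla v)|\le C2^{-j},\qquad |\nabla v-\nabla U_{K(\nabla v)}|_j\le C2^{-j/2}.
\end{equation}

\subsection{Transformation to a Fixed Domain}\label{sec:fixed}
We prolong $\gamma$ inside $\Omega$ to a smooth simple arc over $[-\ell_0,2L+1]$ and put $\nu=i\gamma'$. For small $\epsilon>0$, the map $x(s,d)=\gamma(s)+d\nu(s)$ defines tubular coordinates on $[-4\epsilon,2L+4\epsilon]\times[-2\epsilon,2\epsilon]$. Let
\[
  \mathcal I=[-\epsilon,L+\epsilon],\qquad \Pi=[-2\epsilon,L+2\epsilon]\times[-\epsilon,\epsilon],\qquad R=\epsilon/2 .
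\]
Extend the embedding $y\mapsto x(L+y_1,y_2)$ of a closed rectangle to a diffeomorphism $\Phi_L$ of the plane, and put $D=\Phi_L^{-1}(\Omega\setminus\Sigma_L)$. Multiply the field $\partial_sx$ by a cutoff which is supported in the tube and equals one on $[-3\epsilon,2L+3\epsilon]\times[-\epsilon,\epsilon]$. Let $\Phi_\tau$ be $\Phi_L$ followed by the flow of this field for the time $\tau-L$. For $\tau\in\mathcal I$ we then have $\Phi_\tau(D)=\Omega\setminus\Sigma_\tau$, the inverse $\Phi_\tau^{-1}$ is independent of $\tau$ near $\partial\Omega$, and
\begin{equation}\label{eq:shift}
  \Phi_\tau(y)=x(\tau+y_1,y_2)\qquad\text{whenever }(\tau+y_1,y_2)\in\Pi .
\end{equation}
A perturbation supported in $x(\Pi)$ is therefore merely translated when the tip moves.

Let $Q_\tau=D\Phi_\tau(0)$, which is a rotation. The field $v_\tau=a(\gamma(\tau))\,Q_\tau^Tu_\tau\circ\Phi_\tau$ solves
\begin{equation}\label{eq:fixed}
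  \int_DA_\tau\nabla v_\tau:\nabla\phi=g_\tau(\phi):=\int_{\Gamma_N}f\cdot Q_\tau\phi\circ\Phi_\tau^{-1}\qquad\forall\phi\in V,
\end{equation}
where, omitting the index $\tau$,
\begin{equation}\label{eq:A}
  AF:F'=\frac{a\circ\Phi}{a(\Phi(0))}\,\det D\Phi\;\,q_0(QF\,D\Phi^{-1}):(QF'D\Phi^{-1}).
\end{equation}
By isotropy $A_\tau(0)=q_0$. So Lemma~\ref{lem:global} applies and shows that \eqref{eq:K} holds with $K^a(\tau)=K(\nabla v_\tau)$. For a general admissible crack, a $C^{1,\sigma}$ chart gives $|A-q_0|\le C|y|^\sigma$, and the limit~\eqref{eq:K} exists for the same reason.

Let $S_\tau\in\mathcal L(Z,Y)$ be the map $F\mapsto\nabla v$ of Lemma~\ref{lem:global} for $A=A_\tau$ and $g=0$. If $A_\tau$ is replaced by $A_\tau+B$ with $\|B\|_X$ small, then by~\eqref{eq:prod} the gradient of the solution of~\eqref{eq:fixed} becomes
\begin{equation}\label{eq:neumann}
  \sum_{j\ge0}(-S_\tau B)^j\nabla v_\tau\in Y ,
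\end{equation}
and $S_\tau$ changes in the same way. The map $\tau\mapsto A_\tau-q_0\in X$ is smooth. Hence $S_\tau$, $\nabla v_\tau\in Y$ and $K^a(\tau)$ are smooth in $\tau$. Their derivatives are bounded in terms of the constant in Lemma~\ref{lem:global} and the norms $\|\partial_\tau^pA_\tau\|_X$, $p\ge1$.

We also record Irwin's formula
\begin{equation}\label{eq:irwin}
  \frac{d}{d\tau}E^a(\tau)=-G^a(\tau).
\end{equation}
To see it, put $w=\frac12q_0\nabla u_\tau:\nabla u_\tau$ and $\xi=\omega(|x-\gamma(\tau)|/r)\,\partial_sx$, with a cutoff $\omega$ equal to one near zero. Differentiating along the flow of $\xi$, cf.~\cite[Proposition~3.1]{ALL}, gives
\[
  \frac{d}{d\tau}E^a(\tau)=\int w\Div(a\xi)-aq_0\nabla u_\tau:(\nabla u_\tau\nabla\xi).
\]
By~\eqref{eq:K}, the right side tends to $-J(U_{K^a(\tau)})/a(\gamma(\tau))$ as $r\to0$.

\subsection{Accumulation over Many Scales}
A perturbation of size $1/N$ which is present on $N$ scales has an effect of order one.

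\begin{lemma}\label{lem:average}
Let $A_\tau$ belong to $a_0$. Let $b\in L^\infty(-\pi,\pi)$ and scalar functions $\beta_N\in X$ satisfy
\[
  |b|\le C_0,\qquad|\beta_N|\le\frac{C_0}N,\qquad
  \sum_{j<N}\Big[\beta_N-\frac{b(\theta)}N\Big]_j+\sum_{j\ge N}[\beta_N]_j\le\frac{C_0}N .
\]
Let $v^N$ solve~\eqref{eq:fixed} with the tensor $(1+\beta_N)A_\tau$. Then $K(\nabla v^N)\to2^{-M_b}K^{a_0}(\tau)$ as $N\to\infty$. For given $C_0$, the convergence is uniform in $\tau\in\mathcal I$, $b$ and $\beta_N$.
\end{lemma}
\begin{proof}
The tensor $B=(1+\beta_N)A_\tau-q_0=\beta_Nq_0+O(|y|)$ is bounded in $X$. So Lemma~\ref{lem:global} bounds $\|\nabla v^N\|_Y$ uniformly for large $N$. Let $k_j^N$ be the numbers from that lemma. We have $|B\nabla v^N|_j\le C(2^{-j}+N^{-1})$, and \eqref{eq:local} yields
\[
  |\nabla v^N-\nabla U_{k_j^N}|_j\le C(2^{-j/2}+N^{-1}).
\]
Since $\Lambda_j(bq_0\nabla U_k)=(\log2)M_bk$, the assumptions and~\eqref{eq:prod} give
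\[
  k^N_{j+1}=k^N_j-1_{\{j<N\}}\frac{\log2}{N}M_bk^N_j+e_j,\qquad\sum_{j\ge J}|e_j|\le C(2^{-J}+N^{-1})
\]
for every $J$. It follows for $J<N$ that
\[
  K(\nabla v^N)=\Big(1-\frac{\log2}NM_b\Big)^{N-J}k_J^N+O(2^{-J}+N^{-1}).
\]
The energy estimate gives $\|\nabla v^N-\nabla v_\tau\|_{L^2}\le C/N$. Together with~\eqref{eq:rate}, this shows $|k_J^N-K^{a_0}(\tau)|\le C_J/N+C2^{-J}$. We let first $N$ and then $J$ tend to infinity.
\end{proof}

\section{Exact Control of the Crack Path}\label{sec:steer}
This section proves Theorem~\ref{thm:steer}. We take $\epsilon<\delta/3$, and shrink $\mathcal I$ to a compact interval, still containing $[0,L]$ in its interior, on which $K^{a_0}\ne0$. Fix $\omega\in C_c^\infty(-\epsilon,\epsilon)$ with $\omega=1$ on $[-R,R]$. Fix also a smooth, odd, nondecreasing function $H$ which vanishes near zero and equals one on $[1,\infty)$.

\subsection{Approximate Local Symmetry}
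Choose $\vartheta\in C_c^\infty(-2\epsilon,L+2\epsilon)$ such that $c_1(\log2)\vartheta$ is an argument of $K^{a_0}$ on $\mathcal I$. In tubular coordinates let
\[
  a_N=a_0\Big(1+\frac1N\vartheta(s)\,\omega(d)\,H(2^Nd)\Big).
\]
Then $\|a_N-a_0\|_{\infty,1}\le C/N$. We denote the objects belonging to $a_N$ by $A^N_\tau$, $S^N_\tau$ and $v^N_\tau$.

\begin{lemma}\label{lem:approx}
For every $p$, the maps $\tau\mapsto S^N_\tau\in\mathcal L(Z,Y)$ and $\tau\mapsto\nabla v^N_\tau\in Y$ are bounded in $C^p(\mathcal I)$, uniformly for large $N$. Moreover, $K^{a_N}\to|K^{a_0}|$ in $C^p(\mathcal I)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:shift}, $A_\tau^N=(1+\beta_N)A_\tau$ with $\beta_N=N^{-1}\vartheta(\tau+y_1)\omega(y_2)H(2^Ny_2)$. For $b=\vartheta(\tau)\sign\theta$ and $j<N$ we have
\[
  [\beta_N-b/N]_j\le CN^{-1}\big(2^{-j}+2^{-(N-j)/2}\big).
\]
Only a bounded number of the $[\beta_N]_j$ with $j\ge N$ are nonzero. Lemmas~\ref{lem:average} and~\ref{lem:M} now give
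\[
  K^{a_N}\to e^{-ic_1(\log2)\vartheta}K^{a_0}=|K^{a_0}|\qquad\text{uniformly on }\mathcal I .
\]
The $\tau$-derivatives of $\beta_N$ have the same form as $\beta_N$, so they are bounded in $X$ uniformly in $N$. This gives the $C^p$ bounds. Convergence in $C^p$ follows by interpolation.
\end{proof}

\subsection{One Layer for Each Frequency}
Let $e_n(s)=\exp(2\pi ins/(L+4\epsilon))$ for $n\in\mathbb Z$. Choose $\zeta\in C_c^\infty(-2\epsilon,L+2\epsilon)$ with $\zeta=1$ on $\mathcal I$. Choose a smooth odd function $\chi$, supported in $\{\frac12\le|t|\le1\}$, with $\int_0^\infty\chi(t)\,dt/t=1$. For $0<\rho<R$ and a real periodic function $\psi=\sum_n\psi_ne_n$ we make the ansatz
\begin{equation}\label{eq:ansatz}
  a[\psi]=a_N\Big(1+\zeta(s)\sum_n\psi_ne_n(s)\,\chi(d/\rho_n)\Big),\qquad\rho_n=\frac{\rho}{1+|n|}.
\end{equation}
Its tensor~\eqref{eq:A} is $A_\tau^N+B_\tau[\psi]$, where
\[
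  B_\tau[\psi]=\sum_n\psi_ne_n(\tau)B^n_\tau,\qquad
  B^n_\tau=\zeta(\tau+y_1)\,e_n(y_1)\,\chi(y_2/\rho_n)\,A^N_\tau .
\]
To handle the single terms, we complexify $X$, $Y$, $Z$ and extend $S_\tau^N$ and the real functionals $\KI$, $\KII$ complex linearly. We have
\begin{equation}\label{eq:layer}
  [\chi(y_2/\rho_n)]_j\le C(\rho_n/r_j)^{1/2}\,1_{\{r_j\ge\rho_n/2\}} .
\end{equation}
Hence, for every $p$, the maps $\tau\mapsto B^n_\tau\in X$ are bounded in $C^p(\mathcal I)$ uniformly in $n$, $\rho$ and large $N$. By Lemma~\ref{lem:approx}, so are the linear responses
\[
  m_n(\tau):=-\KII\big(S^N_\tau B^n_\tau\nabla v^N_\tau\big).
\]
The next lemma shows that all frequencies have asymptotically the same response.

\begin{lemma}\label{lem:response}
For fixed $N$ we have $m_n(\tau)\to c_1\KI^{a_N}(\tau)$ as $\rho\to0$, uniformly in $n\in\mathbb Z$ and $\tau\in\mathcal I$.
\end{lemma}
\begin{proof}
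Constants may depend on $N$, and all limits are uniform in $n$ and $\tau$. Put $k=K^{a_N}(\tau)$, $F=(\Re B^n_\tau)\nabla v^N_\tau$ and $\nabla w=S^N_\tau F$. The fields $\nabla v^N_\tau$ form a compact subset of $L^2$, and $F$ is supported in $\{|y_2|\le\rho\}$. So $F$ and $\nabla w$ tend to zero in $L^2$. By Lemma~\ref{lem:global},
\[
  K(\nabla w)=k_0+\sum_j\Lambda_j(F)-\sum_j\Lambda_j\big((A^N_\tau-q_0)\nabla w\big).
\]
Here $k_0\to0$, and the last sum is bounded by $C\sum_j2^{-j}|\nabla w|_j\le C\|\nabla w\|_{L^2}\to0$.

On $P_j$ we have $|\zeta(\tau+y_1)e_n(y_1)A^N_\tau-q_0|\le C\min\{1,(1+|n|)r_j\}$. By~\eqref{eq:rate} and~\eqref{eq:layer}, replacing $F$ by $\chi(y_2/\rho_n)q_0\nabla U_k$ therefore changes the first sum by at most
\[
  C\sum_{r_j\ge\rho_n/2}(\rho_n/r_j)^{1/2}\big((1+|n|)r_j\big)^{1/4}\le C\rho^{1/4}.
\]
Finally, $\int_0^\infty\chi(r\sin\theta/\rho_n)\,dr/r=\sign\theta$, and so
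\[
  \int_{D_R}\chi(y_2/\rho_n)\,q_0\nabla U_k:\nabla W_l=M_{\sign}k\cdot l+O(\rho).
\]
Thus $K(\nabla w)\to ic_1k$, that is, $-\KII(\nabla w)\to c_1\Re k$. For $\Im B^n_\tau$ the same estimates hold without a main term.
\end{proof}

\subsection{Exact Local Symmetry}
For periodic functions with values in a Banach space we use the Wiener norms
\[
  \|\psi\|_{t,p}=\sum_n(1+|n|)(1+t|n|)^p\|\psi_n\|,\qquad 0\le t\le1,\quad p\in\mathbb N,
\]
and we write $\|\cdot\|_*$ for $t=0$. These norms are submultiplicative, dominate the $C^1$ norm, and satisfy
\begin{equation}\label{eq:wiener}
  \|\psi\|_*\le C\|\psi\|_{C^3},\qquad \|\psi\|_{t,p}\le\|\psi\|_*+C_p\,t\,\|\psi\|_{C^{p+3}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
Let $\zeta_0$ be a smooth function of $\tau$, supported in the interior of $\mathcal I$, with $\zeta_0=1$ on $[0,L]$. Products with $\zeta_0$ are extended periodically. Put $m=c_1|K^{a_0}|>0$ and
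\begin{align*}
  \mathcal R(\psi)&=\KII\Big(\sum_{j\ge2}\big(-\zeta_0S^N\,\zeta_0B[\psi]\big)^j\zeta_0\nabla v^N\Big),\\
  \Psi(\psi)&=-\frac{\zeta_0}{m}\Big(\KII^{a_N}+\sum_n\psi_ne_n(m_n-m)+\mathcal R(\psi)\Big).
\end{align*}
The map $\Psi$ preserves real functions. By~\eqref{eq:neumann}, for small $\psi$ we have
\begin{equation}\label{eq:fp}
  \KII^{a[\psi]}=\KII^{a_N}+\sum_n\psi_ne_nm_n+\mathcal R(\psi)=m\big(\psi-\Psi(\psi)\big)\quad\text{on }[0,L].
\end{equation}

The $\|\cdot\|_*$ norms of $\zeta_0S^N$, $\zeta_0B^n$, $\zeta_0\nabla v^N$ and $\zeta_0/m$ are bounded by a constant $C_0$ which is independent of $n$, $\rho$ and large $N$. Consider any Wiener norm in which these functions are bounded by $2C_0$. In this norm $\|\zeta_0B[\psi]\|\le2C_0\|\psi\|$. Since $\mathcal R$ is a power series starting with a quadratic term, $\zeta_0\mathcal R/m$ has Lipschitz constant at most $\frac14$ on the ball of radius $\delta_1$ whenever $\delta_1$ is small enough in terms of $C_0$.

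Fix such a $\delta_1$. By Lemmas~\ref{lem:approx} and~\ref{lem:response}, and by interpolation with the uniform $C^4$ bounds for $m_n$, we can choose first $N$ large and then $\rho$ small such that
\begin{equation}\label{eq:small}
  \|\zeta_0\KII^{a_N}/m\|_*\le\frac{\delta_1}4,\qquad\sup_n\|\zeta_0(m_n-m)/m\|_*\le\frac18 .
\end{equation}
Then $\Psi$ is a contraction of the ball $\{\|\psi\|_*\le\delta_1\}$ into itself. Let $\psi$ be its fixed point.

To prove smoothness, let $p$ be arbitrary. All the functions above are bounded in $C^{p+3}$ uniformly in $n$. By~\eqref{eq:wiener}, there is $t>0$ such that the bound $C_0$ and the bounds in~\eqref{eq:small} hold in $\|\cdot\|_{t,p}$ up to a factor two. In this norm $\|\Psi(0)\|\le\delta_1/2$, and $\Psi$ has Lipschitz constant $\frac12$ on the ball of radius $\delta_1$. So $\Psi$ has a fixed point in this smaller ball, which must be $\psi$. Hence the $\psi_n$ decay faster than every power of $n$, and the series~\eqref{eq:ansatz} converges with all derivatives.

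Let $a=a[\psi]$. By~\eqref{eq:fp}, $\KII^a=0$ on $[0,L]$. The functions $\zeta(s)e_n(s)\chi(d/\rho_n)$ are bounded in $\|\cdot\|_{\infty,1}$ uniformly in $n$ and $\rho$, so that $\|a-a_N\|_{\infty,1}\le C\delta_1$. Estimating~\eqref{eq:neumann} in $\|\cdot\|_*$ gives $\|K^a-K^{a_N}\|_{C^1([0,L])}\le C\delta_1$. The constants are independent of $N$ and $\rho$. Moreover, $a-a_0$ is supported in $x(\Pi)$ and vanishes for $d=0$. The theorem follows on taking $\delta_1$ small and $N$ large.
\end{proof}

\section{Uniqueness of the Controlled Path}\label{sec:unique}
We now show that a crack cannot leave the target. The proof establishes the formula $\delta\KII\approx\frac12\KI h'$ of Cotterell and Rice~\cite{CR} for a small deflection $h$, with an error bound that allows for curvature and a variable modulus.

\begin{proposition}\label{prop:unique}
Let $a\in\cA$ satisfy $\KII^a=0$ and $\KI^a\ne0$ on $[0,L]$. Let $\tilde\gamma$ be an admissible crack over $[-\ell_0,\tilde L]$, $\tilde L\le L$, along which $\KII^a$ vanishes on $(0,\tilde L]$. Then $\tilde\gamma=\gamma$ on $[-\ell_0,\tilde L]$.
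\end{proposition}
\begin{proof}
Suppose that the curves agree exactly up to $\tau_0<\tilde L$. Near this point $\tilde\gamma$ is a graph $d=h(s)$ with $h\in C^{1,\sigma}$ and $h=0$ for $s\le\tau_0$. There are $\tau=\tau_0+\ell$ with arbitrarily small $\ell>0$ such that
\[
  m:=|h'(\tau)|=\max_{[\tau_0,\tau]}|h'|>0 .
\]
Note that $m\le C\ell^\sigma$. We replace $h$ beyond $\tau$ by its tangent line and use Cartesian coordinates with $\gamma(\tau)=0$ and $Q_\tau=I$. Constants are independent of $\ell$ and $m$.

\emph{Step 1: Linearization.} Let $c=(h\nu)'(\tau)\in\C$, so that $\Im c=h'(\tau)$. Let $\xi$ be the field $h(s)\nu(s)+icd$, multiplied by a standard cutoff which equals one on $B_{2\ell}$ and is supported in $B_{3\ell}$. Then $\mathrm{id}+\xi$ maps $\Sigma_\tau$ onto the part of $\tilde\gamma$ that ends at $x(\tau,h(\tau))$. We have
\[
  |\xi|\le Cm\ell,\qquad|\nabla\xi|\le Cm,\qquad\|\nabla\xi\|_{C^{0,\sigma}}\le C,
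\]
and $\nabla\xi(0)$ is multiplication by $c$.

For $t\in[0,1]$ let $\Phi^t=(\mathrm{id}+t\xi)\circ\Phi_\tau$, and let $Q^t$ be the rotation by $\arg(1+tc)$. Define $A^t$, $g^t$ and $v^t$ by~\eqref{eq:fixed} and~\eqref{eq:A} with these data. Since $D\Phi^t(0)=|1+tc|Q^t$, we still have $A^t(0)=q_0$. For $p=1,2$ it follows that $|\partial_t^pA^t|\le C\min\{m^p,|y|^\sigma\}$. Hence $\|\partial_t^pA^t\|_X\le Cm^p|\log m|$, and also $\|\partial_t^pg^t\|_{V^*}\le Cm^p$.

The number $k(t)=K(\nabla v^t)$ is a positive multiple of the stress intensity factor of the crack $(\mathrm{id}+t\xi)(\Sigma_\tau)$. So $k(0)$ and $k(1)$ are real, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
  |\Im k'(0)|\le Cm^2|\log m|^2 .
\end{equation}

Write $A=A^0$, $v=v^0$, $\dot v=\partial_tv^t|_{t=0}$ and $\hat\xi=\xi\circ\Phi_\tau-\xi(0)$. The field $Q^tv^t$ solves~\eqref{eq:fixed} with the data $\Phi^t$ and $Q=I$, whose load does not depend on $t$. Its derivative $w=\dot v+ih'(\tau)v$ at $t=0$ therefore satisfies
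\[
  \int_DA\nabla w:\nabla\phi=-\int_D\dot A\nabla v:\nabla\phi\qquad\forall\phi\in V .
\]
Differentiation of~\eqref{eq:A} shows $|\dot A-\dot A_0|\le Cm\min\{|y|,\ell\}$, where
\[
  \dot A_0F:F'=(\Div\hat\xi)\,q_0F:F'-q_0(F\nabla\hat\xi):F'-q_0F:(F'\nabla\hat\xi).
\]
The tensor $\dot A_0$ is bounded by $Cm$ and supported in $B_{4\ell}$.

\emph{Step 2: An explicit leading term.} Let $U=U_{k(0)}$, $T=q_0\nabla U$ and $w_0=(\nabla U)\hat\xi$. Then $|\nabla w_0|\le Cm|y|^{-3/2}\min\{|y|,\ell\}$. Using $\Div T=0$, we compute
\[
  (q_0\nabla w_0+\dot A_0\nabla U)_{ij}=\sum_n\partial_n\big(\hat\xi_nT_{ij}-\hat\xi_jT_{in}\big).
\]
The $i$-th row of this matrix is the rotated gradient of $\hat\xi_2T_{i1}-\hat\xi_1T_{i2}\in H^1(D_{2R})$. Since $k(0)$ is real, the formulas in the proof of Lemma~\ref{lem:M} show that the whole stress $T$ vanishes on both crack faces. So does this potential. Hence
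\[
  \int(q_0\nabla w_0+\dot A_0\nabla U):\nabla\phi=0
\]
for all $\phi\in H^1(D_{2R};\R^2)$ vanishing near $\partial B_{2R}$.

Let $\omega_R$ be a cutoff supported in $B_{2R}$ and equal to one on $B_R$. Then $w_1=w-\omega_Rw_0$ solves the equation of Lemma~\ref{lem:global} with a remote $g$ of norm at most $Cm\ell$ and with
\[
  F=-(\dot A-\dot A_0)\nabla v-\dot A_0(\nabla v-\nabla U)-1_{D_R}(A-q_0)\nabla w_0 .
\]
The bounds above and~\eqref{eq:rate} give $|F|_j\le Cm\min\{r_j,\ell\}^{1/2}$ and $\|F\|_{L^2}\le Cm\ell^{1/2}$. Thus
\begin{equation}\label{eq:rest}
  |K(\nabla w_1)|\le Cm\ell^{1/2}|\log\ell| .
\end{equation}

\emph{Step 3: Conclusion.} We have $\dot v-w_1=\omega_Rw_0-ih'(\tau)v$. Since $\nabla\hat\xi$ is continuous and equals $c$ at the origin, the blow-up of this field is
\[
  \tfrac12(\Re c)\,U+h'(\tau)(\partial_\theta U-iU).
\]
For real $k$, formula~\eqref{eq:U} gives $\partial_\theta U_k-iU_k=U_{-ik/2}$. Therefore
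\[
  \Im k'(0)=-\tfrac12k(0)h'(\tau)+\Im K(\nabla w_1).
\]
With~\eqref{eq:taylor} and~\eqref{eq:rest}, division by $m$ yields $|k(0)|\le C(\ell^{1/2}|\log\ell|+m|\log m|^2)$. For small $\ell$ this contradicts $|k(0)|\ge\min_{[0,L]}|\KI^a|>0$.
\end{proof}

\section{Crack Arrest and Attainable Cracks}\label{sec:arrest}
It remains to stop the crack at $\gamma(L)$. We do so with a slightly stiffer region just ahead of this point.

\begin{lemma}\label{lem:arrest}
Let $G^{a_0}>G_c$ on $[0,L]$ and $\delta>0$. There are $a_1\in\cA$ and $c>0$ with $\|a_1-a_0\|_{\infty,1}\le\delta$ and
\[
  G_c\le G^{a_1}(L)\le G_c+\delta,\qquad G^{a_1}(\tau)\ge G^{a_1}(L)+c(L-\tau)\quad\text{on }[0,L].
\]
\end{lemma}
\begin{proof}
Let $\omega$ and $H$ be as in Section~\ref{sec:steer}, and let $H_+=\max\{H,0\}$. Fix $b_0>0$ with $4^{-c_2b_0}G^{a_0}(L)<G_c$. For $s_0\in[0,L+\epsilon]$ put
\[
  a_{N,s_0}=a_0\Big(1+\frac{b_0}NH_+\big(2^N(s-s_0)\big)\,\omega(s-s_0)\,\omega(d)\Big).
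\]
Then $\|a_{N,s_0}-a_0\|_{\infty,1}\le C/N$. For $\tau\in[0,L]$ and $0\le p\le L+\epsilon-\tau$, let $G_N(\tau,p)$ be the energy release rate at $\tau$ of the material $a_{N,\tau+p}$. Its tensor is $(1+\beta_{N,p})A_\tau$, where
\[
  \beta_{N,p}=\frac{b_0}NH_+\big(2^N(y_1-p)\big)\,\omega(y_1-p)\,\omega(y_2)
\]
does not depend on $\tau$. We note three consequences.

First, $\beta_{N,p}$ is bounded in $X$. So $|\partial_\tau G_N|\le C_1$ for large $N$, with $C_1>0$ independent of $N$ and $p$. Second, for each $p_1>0$ we have $\|\beta_{N,p}\|_X\to0$ uniformly in $p\ge p_1$. So $G_N(\tau,p)\to G^{a_0}(\tau)$ uniformly in this range. Third, Lemma~\ref{lem:average} applies to $\beta_{N,0}$ with $b=b_01_{\{|\theta|<\pi/2\}}$, by the same estimate as in Lemma~\ref{lem:approx}. So $G_N(L,0)\to4^{-c_2b_0}G^{a_0}(L)<G_c$.

Put $3g_0=\min_{[0,L]}G^{a_0}-G_c$. Choose $0<p_2\le\epsilon$ with $2C_1p_2\le g_0$, and $0<p_1<p_2/2$ with $2C_1p_1\le\delta$. For large $N$ we have $G_N(\tau,p)\ge G_c+2g_0$ whenever $p\ge p_1$. The continuous function
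\[
  p\mapsto G_N(L,p)-G_c-2C_1p
\]
is then negative at $0$ and positive on $[p_1,p_2]$. Let $p_*<p_1$ be its last zero in $[0,p_2]$, and put $a_1=a_{N,L+p_*}$. Then $G^{a_1}(L)=G_c+2C_1p_*$. For $L-\tau\le p_2/2$ we find
\begin{align*}
  G^{a_1}(\tau)=G_N(\tau,p_*+L-\tau)&\ge G_N(L,p_*+L-\tau)-C_1(L-\tau)\\
  &\ge G^{a_1}(L)+C_1(L-\tau).
\end{align*}
For all other $\tau$ we have $G^{a_1}(\tau)\ge G_c+2g_0\ge G^{a_1}(L)+g_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying a control by a positive constant leaves $K^a$ unchanged and divides $G^a$ by that constant.

Assume (i). After multiplying $a_0$ by a constant slightly below one, we may assume $G^{a_0}>G_c$ on $[0,L]$. Let $a_1$ be given by Lemma~\ref{lem:arrest}. Then $K^{a_1}$ has no zero in $[0,L]$, and we apply Theorem~\ref{thm:steer} with $a_1$ in place of $a_0$. This gives $a_2$, as close to $a_1$ as we wish, with $\KII^{a_2}=0$ on $[0,L]$ and with $G^{a_2}-G^{a_1}$ as small as we wish in $C^1([0,L])$. In particular, we can achieve $G^{a_2}(\tau)>G^{a_2}(L)$ for $\tau<L$. The control $a=a_2\,G^{a_2}(L)/G_c$ is arbitrarily close to $a_0$ in $\|\cdot\|_{\infty,1}$ and satisfies
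\[
  \KII^a=0\ \text{ on }[0,L],\qquad G^a>G_c\ \text{ on }[0,L),\qquad G^a(L)=G_c .
\]
Along $\gamma$, the differential equation in~\eqref{eq:law} has a Lipschitz right side whose first zero is $L$. Its solution stays below $L$ and tends to $L$. This is an evolution with final crack $\Sigma_L$. By Proposition~\ref{prop:unique}, any evolution runs along $\gamma$ as long as $s(t)\le L$. It then solves the same differential equation and never reaches $L$. This proves (ii).

Clearly (ii) implies (iii). Assume (iii). An evolution with final crack $\Sigma_L$ runs along $\gamma$, and $s(t)\to L$. It cannot pass a zero of $(G^{a_n}-G_c)_+$, so $G^{a_n}>G_c$ on $[0,L)$. By~\eqref{eq:irwin},
\[
  E^{a_n}(\tau_1)-E^{a_n}(\tau_2)\ge G_c(\tau_2-\tau_1)\qquad\text{for }0\le\tau_1<\tau_2\le L .
\]
Let $u_\tau^n$ and $u_\tau$ be the displacements for $a_n$ and $a_0$. The energy estimate and dominated convergence give
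\[
  \|\nabla u^n_\tau-\nabla u_\tau\|_{L^2}\le C\|(a_n-a_0)\nabla u_\tau\|_{L^2}\to0 .
\]
So the inequality passes to the limit, and \eqref{eq:irwin} for $a_0$ yields (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The infimum is zero by Theorem~\ref{thm:main}. A solution would have $a=a_0$ and $\Sigma_\infty=\Sigma_L$, and hence $\KII^{a_0}=0$ on $[0,L]$.

For the second claim, fix $\tau$ with $\KII^{a_0}(\tau)\ne0$ and put $M=1+\|\nabla a\|_{L^\infty}$. The tensors~\eqref{eq:A} of $a$ and $a_0$ differ by some $B$ with $|B|\le C\min\{\delta,M|y|\}$. Thus $\|B\|_X\le C\delta\log(M/\delta)$. Since $\KII^a(\tau)=0$, the series~\eqref{eq:neumann} shows that $\|B\|_X$ is bounded below by a positive constant independent of $a$. Hence $M\ge\delta e^{2c/\delta}$ for some $c>0$, which gives the assertion for small $\delta$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}
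For smooth targets in the sharp crack model, the energy condition $G^{a_0}\ge G_c$ is the only obstruction to exact control by vanishing changes of Young's modulus. The smallness of these controls is paid for by structure on exponentially small scales, which neither an $L^2$ nor a total variation cost detects. A design problem that is meant to exclude them needs a minimal length scale or a stronger penalty, for instance on the Lipschitz constant.

Our results do not cover the phase-field model of~\cite{HKNSWW}. There, the regularization length $\ell$ should limit the number of scales on which the control acts. Lemma~\ref{lem:average} suggests that a contrast of order $1/|\log\ell|$ suffices to change the path, but we have not proved this. Uniqueness among kinked or branched cracks, contact of the crack faces, and the three-dimensional problem are also not treated here.

\end{document}
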